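# Convergence Analysis of Homotopy-GD for Quantum Signal Processing, and the Failure of Degree-Independent Strong Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The phase factors of quantum signal processing are often computed by minimizing a non-convex least-squares cost from a fixed initial point. For a target polynomial $f$ of degree $d$, Wang, Dong and Lin proved that this cost is strongly convex on a region containing the initial point and the maximal solution when $\|f\|_\infty=O(1/d)$. They asked whether the bound on $\|f\|_\infty$ can be made independent of $d$.

We show that it cannot. Such a region exists whenever $\|f\|_\infty\le c/\log d$, but for some targets with $\|f\|_\infty\le C/\sqrt{\log d}$ the cost is not even convex on the segment joining the two points. We then obtain the convergence guarantee that motivated the question by letting the region move along a homotopy. For every fixed bound $\|f\|_\infty\le1-\eta$, the Hessian at the maximal solution has condition number polylogarithmic in $d$. Gradient descent with homotopy warm starts reaches accuracy $\epsilon$ using $\mathrm{polylog}(d)\log(1/\epsilon)$ gradients.

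## 1 Introduction

The subject of this paper is the finite-sum problem

$$
\min_{\Phi\in\mathcal S}\Big\{F(\Phi):=\frac1{\tilde d}\sum_{j=1}^{\tilde d}\big(g(x_j,\Phi)-f(x_j)\big)^2\Big\},\qquad x_j=\cos\frac{(2j-1)\pi}{4\tilde d},\quad \tilde d=\Big\lceil\frac{d+1}2\Big\rceil. \tag{1}
$$

The *target* $f$ is a real polynomial of degree at most $d$, with the parity of $d$ and with $\|f\|_\infty<1$ on $[-1,1]$. The space $\mathcal S$ consists of the vectors $\Phi=(\phi_0,\dots,\phi_d)$ with $\phi_k=\phi_{d-k}$. With $X,Y,Z$ the Pauli matrices, the model is

$$
g(x,\Phi)=\operatorname{Im}U(x,\Phi)_{11},\qquad U(x,\Phi)=e^{i\phi_0Z}\prod_{k=1}^d e^{i\arccos(x)X}e^{i\phi_kZ}.
$$

A solution specifies a quantum circuit that applies $f$ to a matrix. This technique is known as quantum signal processing, or QSP (Low & Chuang, 2017; Gilyén et al., 2019). Some authors use the real part of $U_{11}$, which amounts to shifting $\phi_0$ and $\phi_d$ by $\pi/4$ and changing the sign of $f$.

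Problem (1) has many local and global minima. Nevertheless, standard optimizers started at $\Phi=0$ solve it in practice (Dong et al., 2021). Wang, Dong & Lin (2022) singled out one global minimizer $\Phi^*$, the *maximal solution*. They proved that, if $\|f\|_\infty=O(1/d)$, then $F$ is strongly convex on a ball containing $0$ and $\Phi^*$, so projected gradient descent converges. Applications need targets whose norm does not shrink with $d$. In their Section 1.3 they therefore pose the open question of proving this strong convexity under a bound on $\|f\|_\infty$ independent of $d$.

The analysis of Homotopy-SGD by Gargiani et al. (2020) suggests a different route to convergence. One starts with labels that the initial point already fits and deforms them gradually into the true labels. A first-order method then needs a Polyak–Łojasiewicz (PL) inequality only near the current minimizer. For Problem (1) this means following the targets $\lambda f$, $0\le\lambda\le1$.

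After describing the method and earlier work (Section 2), we make two contributions.

1. In Section 3 we prove that the smoothness and PL constants along the whole path depend only polylogarithmically on $d$. We then show that the path can be tracked with polylogarithmically many gradient steps. This covers every target with $\|f\|_\infty<1$, with polynomial dependence on the margin.
2. In Section 4 we answer the question of Wang, Dong & Lin in the negative. We also show that the largest admissible norm lies between $c/\log d$ and $C/\sqrt{\log d}$, and that the dependence on $d$ in our conditioning bounds cannot be removed.

## 2 Homotopy-GD

Let $F(\Phi,\lambda)$ be the cost (1) with target $\lambda f$, and let $\Phi^*(\lambda)$ be its maximal solution. Then $\Phi^*(0)=0$ and $F(\cdot,1)=F$. Homotopy Gradient Descent (H-GD) raises $\lambda$ in an outer loop and runs gradient descent in an inner loop.

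It departs from Homotopy-SGD in three ways. It uses full gradients, the increments of $\lambda$ grow exponentially, and the warm start extrapolates the last $m$ solutions. Extrapolation is needed because the basin that we certify has radius of order $1/d$, up to logarithms. Plain warm starts ($m=1$) would need about $d$ stages to stay inside it.

> **Algorithm 1** Homotopy Gradient Descent (H-GD)
>
> 1. **input:** integers $N,K,K',m$ and step sizes $h,\alpha>0$
> 2. **initialization:** $\Phi_i=0$ for $i\le0$
> 3. **for** $i=1,\dots,N$ **do**
> 4. $\qquad\lambda_i\leftarrow e^{(i-N)h}$
> 5. $\qquad\tilde\Phi_i\leftarrow\sum_{j=1}^m(-1)^{j+1}\binom mj\Phi_{i-j}$
> 6. $\qquad\Phi_i\leftarrow\mathrm{GD}(\tilde\Phi_i,\alpha,K,F(\cdot,\lambda_i))$
> 7. **output:** $\mathrm{GD}(\Phi_N,\alpha,K',F)$

Here $\mathrm{GD}(\Phi,\alpha,K,\cdot)$ denotes $K$ gradient steps of size $\alpha$ on $\mathcal S$, started at $\Phi$. No projection onto a basin is used.

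### 2.1 Related Work

**Iterative Phase Finding.** Besides the result of Wang, Dong & Lin (2022), a fixed-point iteration is known to converge when the Chebyshev coefficients of $f$ have $\ell^1$ norm at most $0.861$ (Dong et al., 2024a). In the worst case this requires $\|f\|_\infty=O(d^{-1/2})$. Newton's method performs well numerically even near $\|f\|_\infty=1$ (Dong et al., 2024b). We know of no earlier guarantee for gradient descent on (1) that covers all targets of a given constant norm.

**Nonlinear Fourier Analysis.** Alexis et al. (2024) identified QSP with the $SU(2)$ nonlinear Fourier transform; see Lin (2025) for a survey. For $\|f\|_\infty\le1-\eta$, Alexis et al. (2026) proved that $f\mapsto\Phi^*$ is Lipschitz from $L^2$ to $\ell^\infty$ with constant $1.6\eta^{-3}$. In the Euclidean norm, which governs the Hessian, this loses a factor $\sqrt d$. We replace that factor by $\log^2d$.

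The linear system in our Appendix D is a form of their Riemann–Hilbert system. Formula (9) is a discrete version of the squared-eigenfunction expansions of scattering theory (Kaup, 1976).

The same theory gives stable direct solvers that run in nearly linear time (Ni et al., 2025; Ni & Ying, 2026). Their running-time bounds are better than ours, but they do not address the landscape of (1).

**Logarithmic Phases.** Chirps are a known source of logarithmic divergence in nonlinear Fourier expansions (Muscalu et al., 2003). Denisov (2026) uses a succession of frequency bumps to produce unbounded phases for the $SU(1,1)$ transform. Our counterexample uses this mechanism to reverse the sign of the QSP output.

**Homotopy Methods.** Label interpolation and optimality tracking under a local PL condition come from Gargiani et al. (2020), where the local structure is assumed. Here the main task is to prove it. Polynomial predictors are classical in numerical continuation (Allgower & Georg, 2003).

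## 3 Theoretical Analysis

We fix the setting in Section 3.1 and establish the local structure of the cost in Section 3.2. Section 3.3 shows that H-GD tracks the solution path, and Section 3.4 gives the rate.

Put $n=d+1\ge2$. Vectors carry the Euclidean norm of $\mathbb R^n$. Using only the $\tilde d$ free coordinates of $\mathcal S$ changes Hessian eigenvalues by a factor of at most $2$. Integrals and $L^p$ norms on the unit circle $\mathbb T$ use normalized arc length. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants.

### 3.1 Assumptions

**Assumption 3.1** (norm margin). *A number $\sigma\in(0,1]$ is given with $\|f\|_\infty^2\le1-\sigma^2$.*

This is the only assumption. If $\|f\|_\infty\le1-\eta$, one can take $\sigma=\sqrt\eta$. We write $\Lambda=\log(4n/\sigma)$.

### 3.2 Fundamental Theoretical Preliminaries

For $\Phi\in\mathbb R^n$, not necessarily symmetric, set

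$$
\Omega=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\quad R_k=e^{\phi_k\Omega},\quad D(z)=\begin{pmatrix}z&0\\0&1\end{pmatrix},\quad T_0=I,\quad T_{k+1}=R_kD(z)T_k.
$$

Write $y_k=(p_k,q_k)^\top=T_ke_2$ and $(b_\Phi,a_\Phi)^\top=y_n$. Then $a_\Phi$ and $b_\Phi$ are real polynomials of degree at most $d$, and $|a_\Phi|^2+|b_\Phi|^2=1$ on $\mathbb T$. Call $\Phi$ *outer* if all $|\phi_k|<\pi/2$ and $a_\Phi$ has no zero in the closed unit disc.

To a target $f$ associate the real palindromic polynomial $c$ defined by $f(\cos\theta)=e^{-id\theta}c(e^{2i\theta})$. Note that $\|c\|_\infty=\|f\|_\infty$. The next proposition collects known facts in our notation.

**Proposition 3.2.**

1. *For $\Phi\in\mathcal S$ we have $g(\cos\theta,\Phi)=e^{-id\theta}b_\Phi(e^{2i\theta})$ and $F(\Phi,\lambda)=\|b_\Phi-\lambda c\|_2^2$.*
2. *Every real polynomial $c$ of degree at most $d$ with $\|c\|_\infty<1$ equals $b_\Phi$ for exactly one outer $\Phi$. This $\Phi$ is symmetric if $c$ is palindromic.*
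3. *If $\Phi$ is outer, then*
$$\sum_k\log(1+\tan^2\phi_k)=-\int_{\mathbb T}\log(1-|b_\Phi|^2). \tag{2}$$
4. *If all $|\phi_k|<\pi/2$ and $\|b_{t\Phi}\|_\infty<1$ for all $t\in[0,1]$, then $\Phi$ is outer.*

*Proof.* See Appendix A. ∎

The outer solution is the maximal solution (Alexis et al., 2026, Section 4.4). Let $J(\Phi)$ be the derivative of $\Phi\mapsto b_\Phi$. Our main estimate is the following.

**Theorem 3.3** (conditioning). *There is an absolute constant $C_0\ge1$ such that, for every outer $\Phi$ with $\|b_\Phi\|_\infty^2\le1-\sigma^2$ and every $v\in\mathbb R^n$,*

$$
\frac{\|v\|}{M_2}\le\|J(\Phi)v\|_2\le M_1\|v\|,\qquad M_1:=\frac{C_0\log^2(2n)}{\sigma^2},\quad M_2:=\frac{C_0\log^2(2n)}{\sigma^5}.
$$

*Proof.* See Appendix B. ∎

The outer vectors form an open set. Hence $\Phi\mapsto b_\Phi$ is a diffeomorphism from this set onto $\{\|c\|_\infty<1\}$. On the convex set $\{\|c\|_\infty^2\le1-\sigma^2\}$, its inverse is $M_2$-Lipschitz from $L^2$ to $\ell^2$.

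**Proposition 3.4** (local PL condition). *Let $\mu=M_2^{-2}$, $L=3M_1^2$ and $B=(16nM_1M_2^2)^{-1}$. Under Assumption 3.1, if $\lambda\in[0,1]$, $\Phi\in\mathcal S$ and $\|\Phi-\Phi^*(\lambda)\|\le B$, then*

$$
\mu I\preceq\nabla^2F(\Phi,\lambda)\preceq LI,\qquad\|\nabla F(\Phi,\lambda)\|^2\ge2\mu F(\Phi,\lambda).
$$

*A gradient step of size $1/L$ from $\Phi$ multiplies the distance to $\Phi^*(\lambda)$ by at most $1-\mu/L$.*

*Proof.* See Appendix C. ∎

### 3.3 Optimality Tracking

The basins have radius about $1/n$, but the path of their centers is analytic on a much larger scale.

**Lemma 3.5.** *There is an absolute constant $c_0\in(0,1/6]$ with the following property. Let $r=c_0\sigma^4/\Lambda$ and $\lambda'\in[0,1]$. Under Assumption 3.1, $\Phi^*(\lambda)$ extends holomorphically to the disc $|\lambda-\lambda'|\le r$, where it satisfies $\|\Phi^*(\lambda)-\Phi^*(\lambda')\|\le\sqrt n$.*

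*Proof.* See Appendix D. ∎

We run Algorithm 1 with

$$
m=\Big\lceil\log_2\frac{2\sqrt n}B\Big\rceil,\quad\delta=\frac B{2^{m+1}},\quad h=\frac r{4m},\quad N=\Big\lceil\frac1h\log\frac2\delta\Big\rceil,\quad K=\Big\lceil\frac{(m+1)L}\mu\Big\rceil,\quad\alpha=\frac1L. \tag{3}
$$

**Theorem 3.6** (tracking). *Under Assumption 3.1 and with the parameters (3), for $i=1,\dots,N$,*

$$
\|\tilde\Phi_i-\Phi^*(\lambda_i)\|\le B,\qquad\|\Phi_i-\Phi^*(\lambda_i)\|\le\delta.
$$

*Proof.* See Appendix E. ∎

### 3.4 Linear Convergence Rate

**Theorem 3.7.** *Under Assumption 3.1 and with the parameters (3), the output $\Phi$ of Algorithm 1 satisfies $\|\Phi-\Phi^*\|\le(1-\mu/L)^{K'}\delta$. For $\epsilon\in(0,1)$, it achieves both $\|\Phi-\Phi^*\|\le\epsilon$ and $\|g(\cdot,\Phi)-f\|_\infty\le\epsilon$ with a total of*

$$
O\big(\sigma^{-18}\Lambda^{12}+\sigma^{-14}\Lambda^8\log(1/\epsilon)\big)
$$

*gradient evaluations. Each evaluation takes $O(n\log^2n)$ operations in exact arithmetic.*

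*Proof.* See Appendix E. ∎

## 4 Strong Convexity on a Fixed Region

We now return to the question of Wang, Dong & Lin: can a single convex region serve in place of the moving one?

### 4.1 Targets of Inverse Logarithmic Norm

Their condition $\|f\|_\infty=O(1/d)$ can be relaxed exponentially if the Euclidean ball is replaced by a ball in another norm.

**Theorem 4.1.** *Let $\Gamma=2+\log n$ and $\|f\|_\infty\le1/(12\Gamma)$. The convex set*

$$
\mathcal K=\Big\{\Phi\in\mathcal S:\ \max_{z\in\mathbb T}\Big|\sum_k\phi_kz^k\Big|\le\frac1{10\Gamma}\Big\}
$$

*contains $0$ and $\Phi^*$, and $\frac32I\preceq\nabla^2F\preceq\frac52I$ on $\mathcal K$.*

*Proof.* See Appendix F. ∎

### 4.2 Targets of Constant Norm

**Theorem 4.2.** *There is an absolute constant $C$ such that the following holds whenever $0<\varepsilon<1$ and $\varepsilon^2\log d\ge C$.*

1. *There are a target $f$ with $\|f\|_\infty<\varepsilon$ and a number $t\in(0,1)$ such that*
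$$F(t\Phi^*)>3F(0)>0=F(\Phi^*).$$
*Thus $F$ is not convex, or even quasi-convex, on any convex set containing $0$ and $\Phi^*$.*
2. *There are targets $f_1,f_2$ of norm less than $\varepsilon$ whose Hessians $\mathcal H_1,\mathcal H_2$ at their maximal solutions satisfy*
$$\lambda_{\max}(\mathcal H_1)\ge\frac{(\varepsilon^2\log d)^2}C,\qquad\lambda_{\min}(\mathcal H_2)\le\frac C{(\varepsilon^2\log d)^2}.$$

*Proof.* See Appendix G. ∎

Part 1 answers the question negatively, even if the modulus of strong convexity may depend on $d$. Its inequalities are strict, so a small perturbation makes the degree of $f$ exactly $d$. Part 2 shows that both constants in Theorem 3.3 must grow at least like $\log d$.

The example needs $d$ exponential in $\varepsilon^{-2}$. It is therefore consistent with the good behavior observed at practical degrees.

## 5 Conclusions and Future Work

No degree-independent bound on the target makes the QSP cost convex between the standard initial point and the maximal solution. Along the homotopy $\lambda f$, however, the cost is strongly convex with polylogarithmic condition number. This gives a gradient method with polylogarithmic iteration count for every fixed norm below one.

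Several questions remain. The convexity threshold is located only between $c/\log d$ and $C/\sqrt{\log d}$. The growth of the constants in Theorem 3.3 is located only between $\log d$ and $\log^2d$. We have not optimized the exponents in Theorem 3.7, analyzed rounding errors or run experiments. We also do not determine whether gradient descent converges from $0$ without a homotopy.

# Appendix

We drop the subscript $\Phi$ when it is clear. For $z\in\mathbb T$, the matrix $T_k$ is unitary with determinant $z^k$. We name its rows $u_k$ and $w_k$:

$$
T_k=\begin{pmatrix}u_k\\w_k\end{pmatrix}=\begin{pmatrix}z^k\bar q_k&p_k\\-z^k\bar p_k&q_k\end{pmatrix}. \tag{4}
$$

We also use

$$
\Omega_k=D(z)^k\,\Omega\,D(z)^{-k}=\begin{pmatrix}0&z^k\\-z^{-k}&0\end{pmatrix},\qquad U_k=e^{\phi_k\Omega_{-k-1}}\in SU(2),
$$

so that $T_k=D(z)^kU_{k-1}\cdots U_0$. At the origin, $q_k(0)=\prod_{j<k}\cos\phi_j$ and $p_k(0)=q_k(0)\tan\phi_{k-1}$.

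## A Proof of Proposition 3.2

**Part 1.** Conjugate $U(\cos\theta,\Phi)$ by a unitary that sends $(X,Z,Y)$ to $(Z,Y,X)$. Since $iY=\Omega$, the result is $e^{-id\theta}R_0DR_1\cdots DR_d$ with $D=D(e^{2i\theta})$.

The real and imaginary parts of its $(1,2)$ entry are the coefficients of $iZ$ and $iY$ in $U$. The first coefficient is $g$. The second vanishes for symmetric $\Phi$, because then $U^\top=U$. By symmetry the entry equals $e^{-id\theta}b_\Phi(e^{2i\theta})$.

The formula for $F$ follows because Gauss–Chebyshev quadrature with $2\tilde d$ nodes is exact for the even polynomial $(g-\lambda f)^2$.

**Part 2.** By the Fejér–Riesz theorem there is a unique polynomial $a$ with $|a|^2=1-|c|^2$ on $\mathbb T$, no zeros in the closed disc and $a(0)>0$. It is real and has degree at most $d$.

Now let $(p,q)$ be real polynomials of degree at most $k$ with $|p|^2+|q|^2=1$ on $\mathbb T$ and $q(0)>0$. Exactly one $\phi\in(-\pi/2,\pi/2)$, namely $\arctan(p(0)/q(0))$, gives

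$$
e^{-\phi\Omega}(p,q)^\top=(z\tilde p,\tilde q)^\top
$$

with $\tilde p$ a polynomial. Moreover $\tilde q(0)>0$. If $k\ge1$, the coefficient of $z^k$ in $|\tilde p|^2+|\tilde q|^2=1$ forces $\deg\tilde q<k$. If $k=0$, then $(\tilde p,\tilde q)=(0,1)$. Induction starting from $(c,a)$ gives existence and uniqueness.

Reversing $\Phi$ replaces the product $P=R_dD\cdots DR_0$ by $ZP^\top Z$. This preserves $a$ and replaces $b$ by $z^db(1/z)$. Symmetry thus follows from uniqueness.

**Part 3.** Combine $a(0)=\prod_k\cos\phi_k$ with the mean value property of $\log|a|$.

**Part 4.** The polynomial $a_{t\Phi}$ never vanishes on $\mathbb T$. Its number of zeros in the disc is therefore constant in $t$, and it is $0$ at $t=0$. ∎

## B Proof of Theorem 3.3

The minimum principle and (2) give

$$
|a|\ge\sigma\ \text{ on the closed disc},\qquad\|\Phi\|^2\le\sum_k\tan^2\phi_k\le\sigma^{-2}-1. \tag{5}
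$$

For a sequence $(\zeta_k)_{k=0}^n$ in a normed space, let

$$
V(\zeta)=\sup_{k_0<k_1<\cdots}\Big(\sum_i\|\zeta_{k_{i+1}}-\zeta_{k_i}\|^2\Big)^{1/2}.
$$

For sequences of unitary matrices with the operator norm, $V$ is subadditive under termwise products. Put $j_*=\lceil\log_2n\rceil$.

For nonzero $\zeta\in\mathbb C^2$, let $S(\zeta)$ be the matrix in $SU(2)$ with second column $\zeta/|\zeta|$. Then

$$
\|S(\zeta)-S(\zeta')\|=\Big|\frac\zeta{|\zeta|}-\frac{\zeta'}{|\zeta'|}\Big|\le\frac{|\zeta-\zeta'|}{\min(|\zeta|,|\zeta'|)}. \tag{6}
$$

**Step 1: a pointwise variation bound.** We claim that

$$
V_*:=\sup_{z\in\mathbb T}V\big((w_k(z))_k\big)\lesssim\sigma^{-2}\log(2n). \tag{7}
$$

Fix $z\in\mathbb T$. For $s\in[0,1]$ let $\xi_k(s)=D(z)^{-k}y_k(sz)$, with components $\xi_k^1$ and $\xi_k^2$. Then $\xi_0=e_2$ and $\xi_{k+1}=U_kD(s)\xi_k$, so

$$
|\xi_{k+1}|^2=|\xi_k|^2-(1-s^2)|\xi_k^1|^2.
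$$

Since $|\xi_n(s)|\ge|a(sz)|\ge\sigma$, it follows that

$$
\sigma\le|\xi_k(s)|\le1,\qquad\sum_{k<n}|\xi_k^1(s)|^2\le\min\{n,(1-s)^{-1}\}.
$$

Let $s_j=1-2^{-j}$ for $0\le j\le j_*$, and let $s_{j_*+1}=1$. Fix $j\le j_*$ and write $s=s_j$, $s'=s_{j+1}$, $\xi_k=\xi_k(s)$, $\zeta_k=\xi_k(s')$ and $\ell=2^j$. Both $1-s$ and $1-s'$ are at most $1/\ell$, and at both radii the last sum is at most $2\ell$. Hence $t_k:=|\xi_k^1|+|\zeta_k^1|$ satisfies $\sum_{k\le n}t_k^2\le12\ell$.

Define $P_k=\xi_k^\dagger\zeta_k$ and $Q_k=\xi_k^1\zeta_k^2-\xi_k^2\zeta_k^1$. As $U_k\in SU(2)$,

$$
P_{k+1}-P_k=-(1-ss')\overline{\xi_k^1}\zeta_k^1,\qquad Q_{k+1}-Q_k=-(1-s)\xi_k^1\zeta_k^2+(1-s')\xi_k^2\zeta_k^1.
$$

Cauchy–Schwarz gives $V(P)\le\sum_k|P_{k+1}-P_k|\le4$. For $Q$ we have $|Q_k|\le t_k$ and $|Q_{k+1}-Q_k|\le t_k/\ell$. All complex numbers $x,x'$ satisfy

$$
\tfrac12|x-x'|^2\le\big|\,|x|x-|x'|x'\,\big|\le(|x|+|x'|)\,|x-x'|.
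$$

Telescoping $|Q_k|Q_k$ therefore gives

$$
V(Q)^2\le\frac2\ell\sum_{k<n}(t_k+t_{k+1})t_k\le48.
$$

Direct multiplication shows that $S(\zeta_k)=S(\xi_k)\,S((-Q_k,P_k)^\top)$, and $|(-Q_k,P_k)|=|\xi_k||\zeta_k|\ge\sigma^2$. By (6) and subadditivity,

$$
V\big(S(\xi(s_{j+1}))\big)\le V\big(S(\xi(s_j))\big)+11\sigma^{-2}.
$$

At $s=0$ we have $S(\xi_{k+1}(0))=U_k$ and $\|U_k-I\|\le|\phi_k|$. The variation there is at most $2\|\Phi\|\le2/\sigma$. At $s=1$, (4) gives $|w_k-w_l|=|\xi_k(1)-\xi_l(1)|$. Summing over $j$ proves (7).

**Step 2: a Bessel inequality.** The rows $u_0,\dots,u_n$ are orthonormal in $L^2(\mathbb T;\mathbb C^2)$. Indeed $|u_k|=1$ pointwise, and for $l>k$,

$$
\int u_lu_k^\dagger=e_1^\top R_{l-1}D(0)\cdots R_kD(0)e_1=0.
$$

We now use the dyadic argument of Rademacher and Menshov. With $k_j=2^j\lfloor k/2^j\rfloor$,

$$
w_k=w_0+\sum_{j=0}^{j_*}(w_{k_j}-w_{k_{j+1}}).
$$

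For fixed $j$, the summand $\Delta_I=w_{k_j}-w_{k_{j+1}}$ depends only on the dyadic interval $I\ni k$ of length $2^j$. The nonzero $\Delta_I$ are increments over non-overlapping intervals, so $\sum_I|\Delta_I(z)|^2\le V_*^2$. For complex coefficients $v_k$, Cauchy–Schwarz in the Frobenius norm gives, at each $z$,

$$
\Big|\sum_I\Big(\sum_{k\in I}v_ku_k^\dagger\Big)\Delta_I\Big|^2\le V_*^2\sum_I\Big|\sum_{k\in I}v_ku_k^\dagger\Big|^2.
$$

The right side integrates to $V_*^2\|v\|^2$. Summing over $j$,

$$
\Big\|\sum_{k=1}^nv_ku_k^\dagger w_k\Big\|_2\le\mathcal B\|v\|,\qquad\mathcal B:=1+(j_*+1)V_*\lesssim\sigma^{-2}\log^2(2n). \tag{8}
$$

The off-diagonal entries of $u_k^\dagger w_k$ are $z^{-k}q_k^2$ and $-\overline{z^{-k}p_k^2}$. By duality, for every $\psi\in L^2$, each of the sequences $(\int\psi z^{-k}q_k^2)_k$ and $(\int\psi z^{-k}p_k^2)_k$ has Euclidean norm at most $\mathcal B\|\psi\|_2$.

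**Step 3: the upper bound.** Let a dot denote differentiation in the real direction $v$. On $\mathbb T$,

$$
T_n^\dagger\dot T_n=\sum_{k=1}^nv_{k-1}T_k^\dagger\Omega T_k=\sum_{k=1}^nv_{k-1}(u_k^\dagger w_k-w_k^\dagger u_k).
$$

Thus $\|\dot b\|_2\le2\mathcal B\|v\|$ by (8).

**Step 4: the lower bound.** Define polynomial vectors by $x_n=e_1$ and $x_k=\operatorname{diag}(1,z)R_k^{-1}x_{k+1}$. They satisfy $R_kD(z)x_k=zx_{k+1}$. Consequently $\det[x_k,y_k]=a$ for all $k$, and $y_k^\dagger x_k=z^{n-k}\bar b$ on $\mathbb T$.

The matrix $G_k=[x_k/a,\ y_k]$ is therefore holomorphic on the closed disc and has determinant $1$. On $\mathbb T$,

$$
G_k=S(y_k)\begin{pmatrix}1&0\\\rho_k&1\end{pmatrix}=\begin{pmatrix}\bar q_k+\rho_kp_k&p_k\\-\bar p_k+\rho_kq_k&q_k\end{pmatrix},\qquad\rho_k:=z^{n-k}\frac{\bar b}a.
$$

Let $E=\dot G_kG_k^{-1}$, which is also holomorphic. Since $S(y_k)$ is unitary, $E$ has on $\mathbb T$ the same Hermitian part as

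$$
\dot\rho_k\begin{pmatrix}p_kq_k&-p_k^2\\q_k^2&-p_kq_k\end{pmatrix}.
$$

For $1\le k\le n$, put $\gamma_{k-1}=\tan\phi_{k-1}$ and $\pi_k=q_k(0)$. The second component of $x_k(0)$ vanishes, so

$$
G_k(0)=\begin{pmatrix}1/\pi_k&\pi_k\gamma_{k-1}\\0&\pi_k\end{pmatrix},\qquad E(0)=\begin{pmatrix}-\dot\pi_k/\pi_k&\dot\gamma_{k-1}+2\gamma_{k-1}\dot\pi_k/\pi_k\\0&\dot\pi_k/\pi_k\end{pmatrix}.
$$

Now use $E(0)+E(0)^\dagger=\int(E+E^\dagger)$. All Fourier coefficients involved are real. The diagonal entries give $|2\dot\pi_k/\pi_k|\le\|\dot\rho_0\|_2$, because $|p_kq_k|\le1/2$. The off-diagonal entries give

$$
\dot\gamma_{k-1}=\int\dot\rho_0\,z^{-k}(q_k^2-p_k^2)-2\gamma_{k-1}\frac{\dot\pi_k}{\pi_k}. \tag{9}
$$

Since $|v_k|\le|\dot\gamma_k|$, Step 2 and (5) yield

$$
\|v\|\le(2\mathcal B+\sigma^{-1})\|\dot\rho_0\|_2.
$$

Finally, $\dot a/a$ is holomorphic and real at $0$, and its real part on $\mathbb T$ is $-\operatorname{Re}(\bar b\dot b)/|a|^2$. Parseval's identity gives $\|\dot a/a\|_2\le\sqrt2\,\sigma^{-2}\|\dot b\|_2$. Hence $\|\dot\rho_0\|_2\le3\sigma^{-3}\|\dot b\|_2$, and so $\|v\|\lesssim\sigma^{-5}\log^2(2n)\|\dot b\|_2$. ∎

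## C Proof of Proposition 3.4

On $\mathbb T$, every partial derivative of $b_\Phi$, of any order, is an entry of a unitary matrix. Thus the second derivative satisfies

$$
\|b''_\Phi[v,v']\|_2\le\|v\|_{\ell^1}\|v'\|_{\ell^1}\le n\|v\|\|v'\|.
$$

In the ball of radius $B$, the Jacobian therefore differs from its value at the center by at most $nB$. By Theorem 3.3 its singular values lie in $[\frac{15}{16M_2},\frac{17M_1}{16}]$. In particular $\|b_\Phi-\lambda c\|_2\le2M_1B$. In the identity

$$
\nabla^2F(\Phi,\lambda)[v,v]=2\|J(\Phi)v\|_2^2+2\big\langle b_\Phi-\lambda c,\ b''_\Phi[v,v]\big\rangle, \tag{10}
$$

the last term has modulus at most $4nM_1B\|v\|^2=\|v\|^2/(4M_2^2)$. This gives the Hessian bounds. The PL inequality follows from strong convexity on the ball.

A gradient step multiplies $\Phi-\Phi^*(\lambda)$ by $I-\bar{\mathcal H}/L$, where $\bar{\mathcal H}$ is the average Hessian on the segment between the two points. This matrix has norm at most $1-\mu/L$. ∎

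## D Proof of Lemma 3.5

**A linear system for one phase.** Fix $1\le k\le n$ and an outer $\Phi$. Let $\Pi_+$ and $\Pi_-$ project $L^2(\mathbb T)$ onto the frequencies $>0$ and $\le0$, respectively. The first column of $G_k$ is holomorphic, and its second entry vanishes at $0$. Therefore

$$
\Pi_+(q_k+\bar\rho_k\bar p_k)=0,\qquad\Pi_-(-\bar p_k+\rho_kq_k)=0.
$$

For $\psi=(\bar p_k+q_k)/q_k(0)-1$, these equations give

$$
\big(I+\Pi_+\bar\rho_k\Pi_--\Pi_-\rho_k\Pi_+\big)\psi=\Pi_-\rho_k,\qquad\tan\phi_{k-1}=\int\psi. \tag{11}
$$

The operator is the identity plus a skew-adjoint operator, so its inverse has norm at most $1$. For $\Phi=\Phi^*(\lambda')$ we obtain $\|\psi\|_2\le1/\sigma$.

**Complexification.** For complex $\lambda$ with $|\lambda-\lambda'|\le r\le\sigma^2/6$, let

$$
\varphi_\lambda=\log\frac{1-\lambda^2|c|^2}{1-\lambda'^2|c|^2}.
$$

The ratio is within $3r/\sigma^2\le1/2$ of $1$. Using Bernstein's inequality for $|c|^2$,

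$$
\|\varphi_\lambda\|_\infty\le6r\sigma^{-2},\qquad\|\partial_\theta\varphi_\lambda\|_\infty\le6rn\sigma^{-4}.
$$

Let $\mathcal P\varphi=\frac12\int\varphi+\Pi_+\varphi$. The integral formula for the conjugate function gives

$$
\|\mathcal P\varphi_\lambda\|_\infty\lesssim r\sigma^{-2}\Big(1+\int_0^\pi\min\{1,n\sigma^{-2}t\}\frac{dt}t\Big)\lesssim r\sigma^{-2}\Lambda.
$$

Let $a$ be the polynomial belonging to $\Phi^*(\lambda')$, and define

$$
\rho(\lambda)=z^{n-k}\frac{\lambda\bar c}{a}\,e^{-\mathcal P\varphi_\lambda},\qquad\tilde\rho(\lambda)=z^{k-n}\frac{\lambda c}{\bar a}\,e^{\mathcal P\varphi_\lambda-\varphi_\lambda}.
$$

Both are holomorphic in $\lambda$ with values in $L^\infty$. For real $\lambda$, the function $ae^{\mathcal P\varphi_\lambda}$ is zero-free on the closed disc, positive at $0$, and has squared modulus $1-\lambda^2|c|^2$ on $\mathbb T$. It is therefore the polynomial $a_{\Phi^*(\lambda)}$. So for real $\lambda$, the functions $\rho(\lambda)$ and $\tilde\rho(\lambda)$ are the $\rho_k$ and $\bar\rho_k$ of $\Phi^*(\lambda)$.

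On the disc, both functions stay within $\beta\lesssim r\sigma^{-3}\Lambda=c_0\sigma$ of their values at $\lambda'$. Choose $c_0$ so that $\beta\le\sigma/8$. Substitute $\rho(\lambda)$ and $\tilde\rho(\lambda)$ into (11). By a Neumann series, the system has a holomorphic solution $\psi(\lambda)$ with

$$
\|\psi(\lambda)-\psi(\lambda')\|_2\le2\beta(1+\sigma^{-1})\le\tfrac12.
$$

Thus $\int\psi(\lambda)$ stays within $1/2$ of the real number $\int\psi(\lambda')$. On the strip $|\operatorname{Im}\zeta|\le1/2$, the function $\arctan\zeta$ is holomorphic with derivative of modulus at most $4/3$. Each coordinate of $\Phi^*$ therefore extends holomorphically and changes by less than $1$. ∎

## E Proofs of Theorems 3.6 and 3.7

**Tracking.** Define $\lambda_i=e^{(i-N)h}$ for all integers $i\le N$. For $i\le0$ we have $\lambda_i\le\delta/2$. Applying (5) with $\sigma^2=1-\lambda_i^2$ gives

$$
\|\Phi_i-\Phi^*(\lambda_i)\|=\|\Phi^*(\lambda_i)\|\le\frac{\lambda_i}{\sqrt{1-\lambda_i^2}}\le\delta.
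$$

Let $\Psi(s)=\Phi^*(e^s)$ for $s\le0$. If $|\zeta|\le r/2$, then $|e^{s+\zeta}-e^s|\le r$. Lemma 3.5 and Cauchy's estimate give $\|\Psi^{(m)}(s)\|\le\sqrt n\,(2m/r)^m$. An $m$-th finite difference is an integral of $\Psi^{(m)}$ over $[0,h]^m$, so

$$
\Big\|\sum_{j=0}^m(-1)^j\binom mj\Phi^*(\lambda_{i-j})\Big\|\le\sqrt n\Big(\frac{2mh}r\Big)^m=\frac{\sqrt n}{2^m}\le\frac B2.
$$

Suppose that all iterates before the $i$-th have error at most $\delta$. Then

$$
\|\tilde\Phi_i-\Phi^*(\lambda_i)\|\le B/2+2^m\delta=B.
$$

By Proposition 3.4 the inner iterates remain in the basin, and their final error is at most $e^{-(m+1)}B\le\delta$. Theorem 3.6 follows by induction.

**Rate.** Since $\lambda_N=1$, Proposition 3.4 gives the stated contraction. Take $K'=\lceil(L/\mu)\log(1/\epsilon)\rceil$. Then $\|\Phi-\Phi^*\|\le\epsilon\delta$, and

$$
\|g(\cdot,\Phi)-f\|_\infty\le\|\Phi-\Phi^*\|_{\ell^1}\le\sqrt n\,\epsilon\delta\le\epsilon.
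$$

The parameters satisfy $m=O(\Lambda)$, $N=O(\sigma^{-4}\Lambda^3)$ and $L/\mu=O(\sigma^{-14}\Lambda^8)$. This gives the stated bound on $NK+K'$.

A balanced product tree with fast polynomial multiplication computes $b_\Phi$, and hence $F$, in $O(n\log^2n)$ operations, as in Ni & Ying (2024). Reverse-mode differentiation gives the gradient at a constant multiple of that cost (Baur & Strassen, 1983). ∎

## F Proof of Theorem 4.1

Write $\|v\|_{(p)}=\|\sum_kv_kz^k\|_p$. Expanding $b_\Phi=z^n(U_d\cdots U_0)_{12}$ gives

$$
b_\Phi=\sum_{j\text{ odd}}(-1)^{(j-1)/2}\,\mathcal M_j(\Phi,\dots,\Phi),
$$

where

$$
\mathcal M_j(v^1,\dots,v^j)=z^d\sum_{k_1\ge\dots\ge k_j}\omega(k)\,v^1_{k_1}\cdots v^j_{k_j}\,z^{-k_1+k_2-\dots-k_j}.
$$

The weight $\omega(k)\le1$ is the product of the reciprocal factorials of the lengths of the runs of equal indices.

Split the sum according to whether each difference $k_i-k_{i+1}$ is zero or positive. The weight is constant on each part. For integers $|l|<n$,

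$$
1_{l=0}=\int_{\mathbb T}\zeta^l,\qquad1_{l>0}=\int_{\mathbb T}\zeta^l\sum_{s=1}^{n-1}\zeta^{-s}.
$$

The two kernels have $L^1$ norms $1$ and at most $1+\log n$. After inserting them, the sums over the indices separate. Each becomes a rotated or reflected copy of $\sum_kv_k^iz^k$. The inequalities of Minkowski and Hölder give

$$
\|\mathcal M_j(v^1,\dots,v^j)\|_p\le\Gamma^{j-1}\prod_i\|v^i\|_{(p_i)},\qquad\sum_i\frac1{p_i}=\frac1p\le1.
$$

The map $\mathcal M_1$ is an isometry for every $p$. If $\|\Phi\|_{(\infty)}\le1/(10\Gamma)$, summing the series yields

$$
\|b_\Phi-\mathcal M_1\Phi\|_\infty\le\frac{0.002}\Gamma,\qquad\|(J(\Phi)-\mathcal M_1)v\|_p\le\frac{\|v\|_{(p)}}{30},\qquad\|b''_\Phi[v,v]\|_1\le0.63\,\Gamma\|v\|^2.
$$

In particular $\|b_\Phi-c\|_\infty\le0.19/\Gamma$. For a unit vector $v$, (10) places $\nabla^2F[v,v]$ between $2(29/30)^2-0.24$ and $2(31/30)^2+0.24$. This proves the Hessian bounds.

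The same estimates show that $\Phi\mapsto\Phi-\mathcal M_1^{-1}(b_\Phi-c)$ is a contraction of the ball $\{\|\Phi\|_{(\infty)}\le1/(10\Gamma)\}\subset\mathbb R^n$ into itself. Its fixed point solves $b_\Phi=c$ and is outer by Proposition 3.2(4). It is therefore $\Phi^*$, and it lies in $\mathcal K$. ∎

## G Proof of Theorem 4.2

We construct $\Phi$ such that shrinking it slightly nearly reverses the sign of $b_\Phi$.

**Step 1: the phases.** Let $\ell=\lfloor\sqrt{n/2}\rfloor$ and $\tau=c_1\varepsilon$, where $c_1>0$ is a small absolute constant. The constant $C$ is chosen after $c_1$, so $\ell$ and $\tau^2\log\ell$ may be assumed large.

Let $\omega_k=\sin(\pi k/\ell)$ for $0\le k\le\ell$, and $\omega_k=0$ otherwise. Define $\ell$ consecutive blocks by

$$
\phi_{(j-1)\ell+k}=\frac\tau\ell\,\omega_k\cos(k\theta_j),\qquad\theta_j=1+\frac j\ell,\qquad1\le j\le\ell,\quad0\le k<\ell.
$$

Extend by the symmetry $\phi_k=\phi_{d-k}$, and set the remaining middle entries to zero.

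All polynomials involved are real, so it suffices to consider $z=e^{i\theta}$ with $\theta\in[0,\pi]$. For $0\le j\le\ell$ put $\nu_j=\ell(\theta-1)-j$, and write $\langle\nu\rangle=\sqrt{1+\nu^2}$. Note that $\langle\nu_j\rangle\lesssim\ell$.

For $t\in[0,1]$, let $H_j$ be the product of the matrices $e^{t\phi_k\Omega_k}$ over block $j$, with $k$ increasing from left to right. Let $(A_j,B_j)$ be its first row.

**Step 2: one block.** The sequence $\omega$ has total variation at most $2$, and its second differences have $\ell^1$ norm $O(1/\ell)$. Also $\theta+\theta_j$ and $2\theta_j$ stay away from $2\pi\mathbb Z$. Summation by parts, once or twice, gives

$$
\Big|\sum_{k\in I}\phi_kz^k\Big|\lesssim\frac\tau{\langle\nu_j\rangle}\quad\text{for each subinterval }I\text{ of block }j,\qquad\Big|\sum_{k\in\text{block }j}\phi_kz^k\Big|\lesssim\frac\tau{\langle\nu_j\rangle^2}.
$$

Expand $H_j$ as the time-ordered exponential of the piecewise constant generator $t\phi_{\lfloor s\rfloor}\Omega_{\lfloor s\rfloor}$. The integral of the generator's norm over the block is at most $\tau$. The terms of the expansion are bounded as follows.

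- The term of order $1$ is $O(\tau\langle\nu_j\rangle^{-2})$.
- The term of order $2$ is $O(\tau^2\langle\nu_j\rangle^{-1})$.
- The term of order $p\ge3$ is $O(\tau^p\langle\nu_j\rangle^{-2})$, uniformly in $p$. To see this, integrate the first and last time variables before the others and apply the subinterval bound to each.

Odd orders are off-diagonal and even orders are diagonal. With $\alpha_j=\arg A_j$, we conclude that

$$
|B_j|+|\partial_tB_j|\lesssim\frac\tau{\langle\nu_j\rangle^2},\qquad\partial_t\alpha_j=2t\sum_{p\ge1}\Sigma_p\sin(p\theta)+O\Big(\frac{\tau^4}{\langle\nu_j\rangle^2}\Big). \tag{12}
$$

Here $\Sigma_p=\sum_k\phi_k\phi_{k+p}$, with both indices in block $j$.

Let $\kappa_p=\ell^{-1}\sum_k\omega_k\omega_{k+p}$, so that $\kappa_0=1/2$. The product formula for cosines and one summation by parts give

$$
\Sigma_p=\frac{\tau^2}{2\ell}\kappa_p\cos(p\theta_j)+O(\tau^2\ell^{-2}),\qquad0\le p<\ell. \tag{13}
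$$

The first differences of $\kappa$ have supremum and total variation $O(1/\ell)$. Two summations by parts then give

$$
\sum_{p\ge1}\kappa_p\sin(pu)=\frac14\cot\frac u2+O\Big(\frac1{\ell\sin^2(u/2)}\Big).
$$

Apply this at $u=\theta\pm\theta_j$. When $|\nu_j|\le1$, use the trivial bound $\ell$ at $u=\theta-\theta_j$ instead. The result is

$$
\partial_t\alpha_j=\frac{\tau^2t}4\,\frac{\nu_j}{1+\nu_j^2}+O\big(\tau^2\langle\nu_j\rangle^{-2}+\tau^2\ell^{-1}\big). \tag{14}
$$

**Step 3: the accumulated phase.** The function $\nu/(1+\nu^2)$ has bounded variation. Comparison with an integral gives

$$
\sum_{l=j+1}^\ell\frac{\nu_l}{1+\nu_l^2}=\log\langle\nu_j\rangle-\log\langle\nu_\ell\rangle+O(1).
$$

Since $\nu_\ell=\ell(\theta-2)$, we have $|\log\langle\nu_\ell\rangle-\log\ell|\le1+\big|\log|\theta-2|\big|$. Define

$$
\chi(t)=\frac{\tau^2t^2}8\log\ell,\qquad\beta_j=\chi+\sum_{l=j+1}^\ell\alpha_l\qquad(0\le j\le\ell).
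$$

By (14), the terms containing $\log\ell$ cancel in $\partial_t\beta_j$. Hence

$$
|\partial_t\beta_j|\lesssim\tau^2\Big(1+\log\langle\nu_j\rangle+\big|\log|\theta-2|\big|\Big). \tag{15}
$$

**Step 4: the full product.** For symmetric phases, $b_{t\Phi}$ is the $(1,2)$ entry of $e^{t\phi_0\Omega_0}\cdots e^{t\phi_d\Omega_d}$. The first half of this product is $H=H_1\cdots H_\ell$. Since $Z\Omega_k^\top Z=\Omega_{-k}$, the mirrored half is $D^dZH^\top ZD^{-d}$. Multiplying the two halves gives

$$
b_{t\Phi}=W+z^d\,\overline W,\qquad W:=\overline{H_{11}}H_{12}. \tag{16}
$$

The modulus of the off-diagonal entry is subadditive under products in $SU(2)$. By (12),

$$
\|b_{t\Phi}\|_\infty\le2\sup_\theta\sum_j|B_j|\lesssim\tau.
$$

Choose $c_1$ so that this is at most $\varepsilon/2$. By Proposition 3.2(4), every $t\Phi$ with $t\in[0,1]$ is outer. So is $-t\Phi$, because $a$ is even and $b$ is odd in $\Phi$.

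Now remove the diagonal phases. Set

$$
\hat H_j=e^{-i\beta_{j-1}Z}H_je^{i\beta_jZ},\qquad\hat H=\hat H_1\cdots\hat H_\ell=e^{-i\beta_0Z}He^{i\chi Z}.
$$

Then $\hat W:=\overline{\hat H_{11}}\hat H_{12}=e^{-2i\chi}W$. The first row of $\hat H_j$ is

$$
\Big(\sqrt{1-|B_j|^2},\ B_je^{-i(\beta_{j-1}+\beta_j)}\Big).
$$

By (12) and (15),

$$
|\partial_t\hat W|\le2\sum_j\|\partial_t\hat H_j\|\lesssim\tau\sum_j\frac{1+\log\langle\nu_j\rangle+\big|\log|\theta-2|\big|}{\langle\nu_j\rangle^2}\lesssim\tau\Big(1+\big|\log|\theta-2|\big|\Big).
$$

The last function has norm $O(\tau)$ in $L^2[0,\pi]$.

Fix $t\in(0,1)$ by the condition $2\chi(1)-2\chi(t)=\pi$. Then

$$
1-t\le1-t^2=\frac{4\pi}{\tau^2\log\ell}\lesssim\frac1{\varepsilon^2\log d}, \tag{17}
$$

and $|W(1)+W(t)|=|\hat W(1)-\hat W(t)|$. With (16), this proves the sign reversal:

$$
\|b_\Phi+b_{t\Phi}\|_2\lesssim\tau(1-t). \tag{18}
$$

**Step 5: conclusions.** Take $c=b_\Phi$. It corresponds to a target of norm at most $\varepsilon/2$ whose maximal solution is $\Phi$. By (13) with $p=0$, we have $\|\Phi\|^2=\tau^2(1/2+O(1/\ell))$, so $\tau/2\le\|\Phi\|\le\tau$. By (2), $\|\Phi\|^2\le2\|c\|_2^2$, so $\|c\|_2\ge\tau/3$.

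For $C$ large, (17) and (18) give

$$
F(t\Phi)=\|b_{t\Phi}-c\|_2^2\ge\big(2\|c\|_2-O(\tau(1-t))\big)^2>3\|c\|_2^2=3F(0).
$$

This is Part 1.

In particular $\|b_\Phi-b_{t\Phi}\|_2\ge\tau/3$. Some $s\in[t,1]$ therefore satisfies

$$
\|J(s\Phi)\Phi\|_2\ge\frac{\|\Phi\|}{3(1-t)}.
$$

Let $f_1$ correspond to $b_{s\Phi}$. Its maximal solution is $s\Phi$, where the Hessian form is $2\|J(s\Phi)v\|_2^2$. With (17), this gives the bound on $\lambda_{\max}$.

Finally, the palindromic polynomials $c$ and $c'=-b_{t\Phi}$ have maximal solutions $\Phi$ and $-t\Phi$. These are at distance at least $\tau/2$, whereas $\|c-c'\|_2\lesssim\tau(1-t)$ by (18).

Along the segment from $c'$ to $c$, the targets have norm at most $\varepsilon/2$. Their maximal solutions form a smooth curve in $\mathcal S$, by Theorem 3.3. At some point the velocity $v$ of this curve satisfies $\|v\|\ge\tau/2$, while $Jv=c-c'$. There $\|Jv\|_2\lesssim(1-t)\|v\|$. Taking $f_2$ to be the target at that point and using (17) gives the bound on $\lambda_{\min}$. ∎
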